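# Maintaining the Maximum Flow Value of a Simple Undirected Graph in n^{23/16+o(1)} Amortized Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that edges are inserted and deleted in an n-vertex simple undirected graph with a fixed source and sink, and that the maximum flow value never exceeds v. The augmenting path method of Karger and Levine handles an update in Õ(n√v) amortized time, which is essentially the time it can take just to read the flow. We show that the exact flow value and a minimum cut can be maintained in n^{1+o(1)}v^{7/16} amortized time. This is at most n^{23/16+o(1)}, improving on the previous bound of n^{3/2}. The algorithm is Monte Carlo, allows updates to depend on earlier answers, and does not use fast matrix multiplication. It maintains the value and the cut, but not an explicit maximum flow.

## 1 Introduction

This paper concerns the cost of keeping a minimum s-t cut up to date in a simple undirected graph, that is, one with unit capacities and no parallel edges. An insertion or deletion changes the flow value by at most one, so a constant number of augmenting path searches will repair the flow [8]. The question is how fast one such search can be.

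Karger and Levine [12] proved that an acyclic flow of value v uses O(n√v) edges, and that a search needs only these edges and a spanning forest of the others. Their method gives Õ(n√v) amortized time per update. Their bound on the size of a flow is tight, so no search that reads the whole flow can do better.

The static problem has since moved well past this point. Karger and Levine [13] found all v paths in Õ(m+nv) time, Li [15] nearly matched that bound in directed graphs, and interior point methods take m^{1+o(1)} time [5, 2]. None of these results makes the last augmenting path cheap, and in the dynamic problem every path is the last one. Kenneth-Mordoch and Krauthgamer [14] obtained n^{3/2+o(1)} worst-case update time, even for all pairs of terminals. Much faster updates are known when v is tiny [10], or when the answer is approximate and the updates are all insertions or all deletions [4, 3]. To our knowledge, the exponent 3/2 has not been improved for the exact problem.

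Related problems suggest that it might be optimal. For dynamic bipartite matching, a combinatorial algorithm with truly subcubic preprocessing cannot be polynomially faster than one search per update, unless Boolean matrix multiplication has a truly subcubic combinatorial algorithm [1]. There is a similar conditional barrier for undirected flow with capacities [18]. We show that simple undirected graphs behave differently.

**Theorem 1.1** *Let G be a simple undirected graph with fixed terminals s and t. Let it undergo a polynomially long sequence of edge insertions and deletions that keep it simple, and let v ≥ 1 be a given upper bound on its maximum flow value throughout. There is a randomized algorithm that reports, after each update, the exact maximum flow value and the smallest source side of a minimum s-t cut. With high probability, all answers are correct, preprocessing takes m^{1+o(1)} + n^{1+o(1)}v^{5/8} time, and the amortized update time is n^{1+o(1)}v^{7/16}. The updates may depend on earlier answers.*

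One may always take v = n. Table 1 compares the bounds.

| Source | Update time | Directed? | Deterministic? |
|---|---|---|---|
| augmenting paths, see [8] | O(m) | yes | yes |
| Karger-Levine [12], using [9] | Õ(n√v) amortized | | yes |
| Kenneth-Mordoch-Krauthgamer [14] | n^{3/2+o(1)} | | yes |
| this paper | n^{1+o(1)}v^{7/16} amortized | | |

*Table 1: Exact fully dynamic algorithms for simple graphs. Results for very small v are omitted.*

Our search leaves most of the flow edges unread. We group them into expanders, and read only the smaller side of each expander as the set of reached vertices grows. Whenever the search gets stuck, these smaller sides have total volume Õ(v). The difficulty is that it may get stuck so often that it ends up reading everything.

We show that a search that gets stuck often must be advancing slowly along one of a few sampled flow paths. For each sampled path, we precompute a circulation that pushes as much extra flow as possible alongside it. The central lemma says that after k updates, this circulation still prevents slow advances in all but O(k) places.

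Several of the ingredients are borrowed. The treatment of unused edges comes from [12, 16], and reading the small side of an expander is familiar from connectivity oracles [17]. We give random arcs infinite capacity, which is a one-way version of Karger's random contraction [11]. We bound the arcs that violate a sample in the manner of Clarkson [6]. Our circulations are related to parametric flows [7]. The new part is the bound on how often the search gets stuck, in Section 4.3.

Section 2 gives notation and the results we cite. Section 3 describes what we precompute, and Section 4 gives the search. Section 5 assembles the dynamic algorithm, and Section 6 lists open questions.

## 2 Notation and definitions

We process the updates in *phases*. Our notation is:

| | |
|---|---|
| n, m | number of vertices, and initial number of edges |
| k | ⌈v^{3/16}⌉, the number of updates in a phase |
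| d | ⌈v^{7/16}⌉, a degree threshold |
| f | an integral acyclic maximum flow at the start of the phase |
| λ | the value of f |
| E_f | the edges that carry flow in f |
| A | the *back arcs*: the edges of E_f, directed against f |
| out(R) | the number of back arcs leaving the vertex set R |

The notation Õ hides powers of log n. "With high probability" means with probability at least 1 − n^{−c}, for any desired constant c. We may assume that n is large and that log²⁴ n ≤ v ≤ n. In particular, d/k = Ω(log⁶ n).

The set A is fixed for the phase, even if some of its edges are deleted. It is acyclic, and we fix a partition of it into λ paths from t to s, called *strands*. Each strand alternately enters and leaves any set R, so

> at most λ + 2 out(R) back arcs cross R,  (1)

with equality when R contains s and not t. We also number the vertices in a topological order of A. The *length* of a back arc is the difference between the numbers of its ends.

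We use four known results.

**Lemma 2.1** [12] *An integral acyclic flow of value λ in a simple graph uses at most 2n√λ edges. Any integral flow in such a graph can be made acyclic in linear time.*

**Lemma 2.2** [9] *A maximal spanning forest can be maintained deterministically in O(log² n) amortized time per edge insertion or deletion.*

**Lemma 2.3** [19] *Given a graph with M edges, in Õ(M) time and with high probability one can partition its vertices so that at most M/6 edges join different parts, and each part induces a graph of conductance φ = Ω(1/log³ M). That is, every cut of a part has at least φ times as many edges as the smaller of the degree sums of its two sides.*

**Lemma 2.4** [5, 2] *An integral minimum-cost circulation in a network with M arcs and polynomially bounded integer capacities and costs can be found deterministically in M^{1+o(1)} time.*

Recall also that a circulation has minimum cost if and only if there is a potential y with y(b) ≤ y(a) + cost(a,b) for every residual arc (a,b).

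## 3 Preparing for a phase

### 3.1 A few forests replace the unused edges

Remove 2k+1 maximal spanning forests, one after another, from the edges outside E_f. Let G′ consist of these forests and E_f. During the phase we apply each update to G′, ignoring deletions of edges that it lacks. We identify an s-t cut with its source side.

**Lemma 3.1** *Throughout the phase, G and G′ have the same minimum s-t cuts, with the same value. Every such cut R has out(R) ≤ k.*

*Proof.* If at most 2k unused edges cross a cut initially, then they all lie in the forests, so the cut always has the same value in both graphs. Any other cut starts with value at least λ+2k+1 in both graphs. Its value stays above λ+k, so it is never minimum.

A cut R that is minimum at some time has initial value at most λ+2k. By the equality case of (1), that value is at least λ + 2 out(R). ∎

### 3.2 Most flow edges lie in clusters

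A *segment* (w,u,x,z) is a sequence of four consecutive vertices on a strand. We call (w,u), (u,x) and (x,z) its first, middle and last arcs. Any one of these arcs, together with its position, determines the segment. The *class* of a segment is the integer i such that its middle arc has length in [2^i, 2^{i+1}).

We keep the four positions separate. A *node* is a pair consisting of a vertex and a position, and the nodes of the segment above are (w,1), (u,2), (x,3) and (z,4).

For a set X of segments, the *degree* of a node is the number of segments of X containing it. A vertex set R splits the nodes of X into two *sides*, according to whether their vertices lie in R. The *volume* of a side is the sum of its degrees. We write small_X(R) for the smaller of the two volumes.

**Lemma 3.2** *In Õ(n√v) time, with high probability, we can find disjoint sets of segments, called clusters, such that:*

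1. *All but Õ(nd) back arcs are last arcs of segments in clusters.*
2. *The segments of a cluster have the same class, and each of its nodes has degree at least d in it.*
3. *Each node is in O(log² n) clusters, and there are Õ(n/d) clusters.*
4. *For every R, we have Σ_X small_X(R) ≤ ρ(λ + 2 out(R)), where ρ = O(log⁴ n).*

*Proof.* Treat each class separately. Form a graph on the nodes, with three edges for each segment, and apply Lemma 2.3. At least half of the segments lie entirely within parts. The segments within one part form a cluster. Repeat on the remaining segments, for O(log n) iterations.

Then, while some node has positive degree less than d in a cluster, remove its segments from that cluster. A node is in O(log² n) clusters, so this removes Õ(nd) segments. Only 2λ back arcs were not last arcs to begin with. This proves properties 1 and 2.

As there are no parallel arcs, a node of degree at least d has at least d different neighbors. So each nonempty cluster has at least d nodes, which gives property 3.

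Finally, small_X(R) is at most 1/φ times the number of edges crossing R in the part from which X came. In each iteration, over all classes, a back arc gives rise to at most three edges. Property 4 now follows from (1). ∎

### 3.3 Some back arcs can have infinite capacity

We choose three kinds of back arcs at random.

*Sampled arcs.* Sample each back arc independently with probability 1/(10k).

*Sampled strands.* Sample each strand independently with probability p = Θ((log n)/d²), and choose all its arcs. With high probability, the number σ of sampled strands is Õ(v/d²).

*Anchor arcs.* In each cluster X, fix d segments at each node. Consider a node (x,3) of X. Its d fixed segments have d different second vertices u, and each node (u,2) has d fixed segments of its own.

These d² segments lie on different strands. Indeed, if X has class i, then the numbers of any two of the vertices u differ by less than 2^i. The strand of a segment advances by at least 2^i immediately after its vertex u, so it meets none of the later ones.

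Hence, with high probability, at least one of these d² strands is sampled. Pick one of the sampled ones uniformly. Call its vertex u the *anchor* of x in X, and choose the arc (u,x). By first counting the sampled strands at each node (u,2), we can find all anchors in Õ(nd) time.

For every chosen back arc, add to G′ a parallel directed arc of infinite capacity, called a *highway*. Call the resulting network N. Updates change the edges of N, but its highways remain for the whole phase.

**Lemma 3.3** *Initially f is a maximum flow of N. The minimum cut value of N is never below that of G. Fix an update sequence and a time in the phase, and let R\* be the smallest minimum cut of G at that time. With probability at least 1/2, R\* is also the smallest minimum cut of N, with the same value.*

*Proof.* No back arc leaves an initial minimum cut, so highways do not change its value. In general, highways only raise cut values.

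A back arc is a candidate anchor arc for at most one node of one cluster. By symmetry, it is picked with probability at most 1/d. So it gets a highway with probability at most 1/(10k) + p + 1/d ≤ 1/(2k). By Lemma 3.1, at most k back arcs leave R\*. With probability at least 1/2, none of them gets a highway. ∎

**Lemma 3.4** *With high probability, both of the following hold.*

1. *If a function y on the vertices increases along no highway, then it increases along O(nk log n) back arcs.*
2. *If no highway leaves R, then for every cluster X, at most O((k log n)/d) · small_X(R) last arcs of segments of X leave R.*

*Proof.* A fixed set of b back arcs contains no sampled arc with probability at most e^{−b/(10k)}.

For the first statement, the arcs along which y increases depend only on how y orders the vertices, with ties allowed. Take a union bound over the at most nⁿ such orders.

For the second, suppose the side of smaller volume has j nodes, so that j ≤ small_X(R)/d. If j = 0, no arc of X leaves R. Otherwise, the last arcs leaving R are determined by these j nodes and by which side they form. There are at most 2(4n)^j possibilities. Take b = Θ(jk log n), and a union bound over these possibilities, all j, and all X. ∎

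From now on we assume that the high-probability events of this section have occurred. None of them depends on the updates made during the phase.

### 3.4 Reserve flows

The following flows anticipate the augmenting paths that will be needed alongside each sampled strand.

**Lemma 3.5** *For each sampled strand C, in (n√v)^{1+o(1)} time we can find an integral flow f_C of value λ in the initial network N that differs from f on O(nk log n) edges of E_f. Moreover, there is a potential y such that:*

1. *y does not increase along any residual arc of f_C, except possibly the reverse of a highway of C. In particular, y increases along no highway.*
2. *y strictly decreases along every highway of C on which f_C is at most 4k.*

*Proof.* Take the residual network of f in N. Give cost 1 to the finite-capacity back arcs, and cost 0 to all other arcs. Beside each highway of C, add a *bonus* arc of capacity 4k+1 and cost −n. Find a minimum-cost circulation. Some optimum consists of at most n(4k+1) unit cycles, so we may cap the infinite capacities at that amount when applying Lemma 2.4. To obtain f_C, add the circulation to f and move the flow on each bonus arc to the highway beside it.

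Consider an optimal potential for the uncapped problem. It increases along no highway. It does increase along every finite-capacity back arc that the circulation uses, because the reverse of such an arc is residual and has cost −1. Lemma 3.4 therefore bounds the number of these arcs by O(nk log n).

The circulation also maximizes the total flow on bonus arcs. Otherwise, some simple residual cycle would increase that total, and its cost would be at most −n + (n−1) < 0. So the circulation remains optimal when bonus arcs cost −1 and all other arcs cost 0. Let y be an optimal potential for these costs.

The only residual arcs of positive cost are now the reverses of bonus arcs, which gives property 1. If f_C is at most 4k on a highway of C, then its bonus arc is residual, which gives property 2. ∎

## 4 Searching without reading the flow

During the phase we keep an integral *working flow* g that obeys the capacities of the current network N. Initially g = f. It changes only by augmentations and by the removal of deleted edges.

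Its net outflows are always those of an s-t flow of value within k of λ, plus possibly one more unit sent between two vertices. The extra unit appears while a deletion is being repaired. There are O(k) augmentations in a phase. Section 5 verifies these conditions.

A pair of vertices is *touched* if an edge between them has been inserted or deleted in this phase. An edge of E_f is *hidden* if all of the following hold:

- its back arc is the last arc of a segment in a cluster;
- every f_C agrees with f on it;
- it is untouched, and has been on no augmenting path in this phase.

All other edges of N, and all highways, are *explicit*, as are their residual arcs. A hidden edge still carries its flow from f, so its only residual arc is its back arc.

By Lemmas 3.2 and 3.5, with high probability the number of explicit edges and highways is

Õ(nd + nk + n√v/k + σnk) = Õ(nd).

### 4.1 Structure lemmas

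**Lemma 4.1** *Let h be f or one of the flows f_C. Restrict h − g to the highways and untouched edges. The result decomposes into simple unit cycles and at most 4k simple unit paths. Every arc of the decomposition is an explicit residual arc of g, and its reverse is a residual arc of h.*

*Proof.* Before the restriction, the positive net outflows of h − g sum to at most k+1. Dropping a touched pair raises this sum by at most 2. So it is at most 3k+1 ≤ 4k afterward, and flow decomposition gives the paths and cycles. Both g and h obey the capacities of the remaining arcs, which gives the residual statements. The two flows agree on hidden edges. ∎

Call R *closed* if no explicit residual arc of g leaves it.

**Lemma 4.2** *If R is closed, then all but 3k of the back arcs leaving R are hidden, and Σ_X small_X(R) = Õ(v).*

*Proof.* Apply Lemma 4.1 with h = f. No arc of the decomposition leaves R, so at most 4k units enter R. An untouched explicit back arc leaving R is saturated by g, so its edge carries two of these units. There are therefore at most 2k such arcs, and at most k touched ones.

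Let Z = Σ_X small_X(R). No highway leaves R, so Lemma 3.4 gives

out(R) ≤ 3k + O((k log n)/d) · Z.

Substituting in Lemma 3.2 gives

Z ≤ ρ(λ+6k) + O((ρk log n)/d) · Z.

The last coefficient is below 1/2, since d/k = Ω(log⁶ n). Hence Z ≤ 2ρ(λ+6k). ∎

### 4.2 The search

To *scan* a side of a cluster X, we go through its nodes that have not yet been scanned in X, and *reveal* every hidden arc in their segments. Revealed arcs are forgotten when the search ends.

```
Search(g, r)
  R ← {r}
  τ(X) ← d²/4 for every cluster X
  repeat:                                      (one round)
      do the following until neither changes anything:
          if a side of a cluster X has volume at most τ(X),
              scan that side
          if an explicit or revealed residual arc leaves R,
              add its head to R, and record it as a tree arc
      call X overdue if small_X(R) > τ(X)
      if no cluster is overdue
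          return R and the tree
      for each overdue X
          τ(X) ← 2 small_X(R)
          scan the smaller side of X
```

Let R_j be the set R at the end of round j. Each R_j is closed. A hidden arc leaving R_j has a node on each side of its cluster, so scanning either side reveals it. This has two consequences.

**(S1)** A residual arc leaving R_j is the last arc of a segment in a cluster that is overdue in round j.

**(S2)** The head of every such arc lies in R_{j+1}.

By (S1), the search returns exactly the vertices reachable from r. We turn to its running time.

**Theorem 4.3** *Search runs in Õ(nd + kv³/d⁴) = Õ(nv^{7/16}) time.*

The proof rests on a bound for the number of rounds.

### 4.3 There are few rounds

The *level* ℓ(x) of a vertex is the first j for which x ∈ R_j, or ∞ if there is none. Since each R_j is closed, levels never increase along explicit residual arcs. In particular, they never increase along a sampled strand.

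**Definition 4.4** *A climb on a sampled strand C is a walk through reached vertices in the residual network of g, from a vertex a of C to a vertex a′ of C with ℓ(a) < ℓ(a′). Its range is the smallest interval containing the levels of its vertices.*

**Lemma 4.5** *Any collection of climbs on C with pairwise disjoint ranges has at most 9k members.*

*Proof.* The climbs are vertex-disjoint, so at most k of them use touched pairs. Discard those. Number the others P_1, …, P_q in order of increasing range, and let P_i go from a_i to a_i′.

Decompose f_C − g as in Lemma 4.1. Levels do not increase along any path or cycle of the decomposition, so they are constant on each cycle. Let y be the potential of Lemma 3.5.

Since ℓ(a_i′) > ℓ(a_i), the vertex a_i′ comes before a_i on C. Between them is a highway e_i = (b_i, c_i) of C with ℓ(b_i) > ℓ(c_i). The flow g is zero on e_i, because otherwise the reverse of e_i would be an explicit residual arc along which the level increases. No cycle of the decomposition contains e_i, and there are at most 4k paths. Thus f_C is at most 4k on e_i, and so y(c_i) < y(b_i).

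Define

S_i = { x : y(x) < y(b_i) }.

Since y does not increase along C, the vertices of C in S_i are exactly those from c_i onward. So a_i ∈ S_i and a_i′ ∉ S_i. If i < j, then e_j comes before e_i on C, and therefore S_i ⊆ S_j.

*The only arc of the decomposition that can enter S_i is e_i.* The reverse of such an arc is residual for f_C, and y increases along that reverse. By Lemma 3.5, the arc is a highway of C. The only highway of C entering S_i is e_i.

Now let p_i be an arc on which P_i leaves S_i.

*The arc p_i lies on a path of the decomposition.* The potential increases along p_i. It is not the reverse of a highway of C, because that highway would be e_i, on which g is zero. By Lemma 3.5, p_i is not residual for f_C. It is residual for g, so f_C − g is positive on it, and it appears in the decomposition. A cycle through p_i would have to enter S_i, and so would contain e_i, which is impossible. Hence p_i lies on a path.

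Finally, suppose that one path Q contains p_i, p_j and p_l, where i < j < l. Levels do not increase along Q and the ranges are disjoint, so Q meets these arcs in the order p_l, p_j, p_i. The head of p_l is outside S_l, and hence outside S_j. The tail of p_j is inside S_j, and its head is outside. The tail of p_i is inside S_i, and hence inside S_j. So Q enters S_j twice, and must use e_j twice. This contradicts the simplicity of Q.

Each of the at most 4k paths therefore contains at most two of the arcs p_i, and q ≤ 8k. ∎

The next lemma will let us find climbs in a long search.

**Lemma 4.6** *If the side of X outside R_j has volume at most d²/4, then R_j contains u for every node (u,2) of X.*

*Proof.* Suppose u ∉ R_j. Since τ(X) ≥ d²/4, the node (u,2) has been scanned. Its segments have at least d different first arcs (w,u). None of those with w ∈ R_j is hidden, or it would have been revealed and followed. By Lemma 4.2, there are at most 3k of them.

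So at least d − 3k ≥ d/2 nodes (w,1) lie outside R_j. Each has degree at least d, giving volume at least d²/2, a contradiction. ∎

**Lemma 4.7** *Search performs Õ(kv²/d⁴) rounds.*

*Proof.* Let T be the number of rounds. Call X *hot* in round j if small_X(R_j) > d²/4. An overdue cluster is hot. Since R only grows, the rounds in which X is hot form an interval. After that interval, Lemma 4.6 applies to X.

By Lemma 4.2, at most H = Õ(v/d²) clusters are hot in any round. A cluster is overdue at most μ = O(log n) times, because its threshold at least doubles each time. Take H and μ to be positive integers, and let L = 2Hμ.

Call a cluster *slow* if it is hot in more than L rounds. There are at most HT/L = T/(2μ) slow clusters. Call a round *good* if no slow cluster is overdue in it. At least T/2 rounds are good. So we can greedily choose good rounds

j_1 < j_2 < … < j_J ≤ T − L,

with consecutive ones more than L apart, where J ≥ (T/2 − L)/(L+1).

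We now choose anchors u_J, …, u_1, in that order, so that

> j_i ≤ ℓ(u_i) ≤ j_i + L.  (2)

Any round after the first that reaches no new vertex is the last round. So some vertex has level at least T−1, and we take it as u_{J+1}.

Suppose u_{i+1} has been chosen. Its level exceeds j_i. Levels do not decrease along its tree path, and by (S2) they rise by at most one at a time. So the path has an arc (x_i, z_i) from level j_i to level j_i + 1. By (S1), this is the last arc of a segment in a cluster X that is overdue in round j_i. Let u_i be the anchor of x_i in X.

There is a highway from u_i to x_i, so ℓ(u_i) ≥ j_i. Since round j_i is good, X is no longer hot in round j_i + L. Lemma 4.6 then gives ℓ(u_i) ≤ j_i + L. This proves (2).

For i < J, the highway (u_i, x_i) and the tree path from x_i form a residual walk from u_i to u_{i+1}. Its levels lie in [j_i, j_{i+1} + L]. Joining these walks gives, for any i < i′ ≤ J, a walk from u_i to u_{i′} with levels in [j_i, j_{i′} + L]. By (2), we also have ℓ(u_i) < ℓ(u_{i′}).

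Each anchor lies on a sampled strand. List the u_i on one such strand in order of i. Pair the first with the second, the third with the fourth, and so on. The walks for these pairs are climbs with disjoint ranges. By Lemma 4.5, the strand contains at most 18k+1 of the u_i.

Therefore J ≤ 19kσ, and T = O(Lkσ + L) = Õ(kv²/d⁴). ∎

*Proof of Theorem 4.3.* Following explicit arcs takes Õ(nd) time. For each cluster, we keep the volumes of its two sides and lists of their unscanned nodes. This takes Õ(n) time in all, by Lemma 3.2. A revealed arc is followed at once if its tail has been reached, and otherwise is stored at its tail.

Let τ\*(X) be the final threshold of X. The nodes of X scanned while inside R have volume at most τ\*(X), as we see by considering the last such scan. The nodes scanned while outside R have volume at most τ\*(X), as we see by considering the first. So scanning takes O(Σ_X τ\*(X)) time. By Lemmas 3.2 and 4.2,

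Σ_X τ\*(X) ≤ Õ(n/d) · d²/4 + 2 Σ_j Σ_X small_X(R_j) = Õ(nd + Tv).

Lemma 4.7 gives Tv = Õ(kv³/d⁴) = Õ(v^{23/16}). Since v ≤ n, this is Õ(nv^{7/16}). ∎

## 5 The dynamic algorithm

Between updates we keep g a maximum flow of N. Every reachability test and path below comes from a call to Search.

```
Update(e)
  apply the update to N, and mark the ends of e as a touched pair
  if e was inserted
      if s reaches t, send one unit from s to t
  else if e carried one unit, from a to b
      if a reaches b, send one unit from a to b
      else send one unit from a to s, and one from t to b
  return the value of g and the set reachable from s
```

**Lemma 5.1** *Update returns the maximum flow value and the smallest minimum cut of N, in Õ(nv^{7/16}) time.*

*Proof.* An insertion raises the maximum value by at most one, so one augmentation suffices. A deletion cannot raise it. So g is maximum if the deleted edge carried nothing, or if its unit is rerouted.

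Suppose instead that a cannot reach b. Then, in a decomposition of the old flow, the deleted edge was on no cycle. It was therefore on an s-t path. Reversing the two remaining pieces shows that a reaches s and that t reaches b.

The set R reachable from a thus contains s but not t, and no residual arc leaves it. The first augmentation stays inside R, and the second stays outside. They produce a flow that saturates the cut R, so that flow is maximum.

The maximum value starts at λ, by Lemma 3.3, and changes by at most one per update. During a repair, only one unit is out of place. So the conditions on g in Section 4 hold. There are O(1) searches, and Theorem 4.3 applies to each. ∎

*Proof of Theorem 1.1.* In each phase, run Θ(log n) copies of the construction with independent highways. Report the least value returned by any copy. Among the copies returning that value, report the smallest cut.

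First fix the update sequence. No copy returns a value that is too small. A copy that returns the right value returns a minimum cut of G, and every minimum cut contains the smallest one. By Lemma 3.3, each copy returns exactly the right answer with probability at least 1/2. So all reported answers are correct with high probability.

The correct answers depend only on G. Once an adversary's own random choices are fixed, it therefore follows one fixed update sequence until the first wrong answer. The same probability bound then applies to updates that depend on earlier answers.

It remains to account for starting each phase. We keep the edges outside E_f in the structure of Lemma 2.2. At the end of a phase, we compute a maximum flow of G′ by Lemma 2.4 and make it acyclic. By Lemma 3.1 it is a maximum flow of G, and it becomes the new f. This takes (n√v)^{1+o(1)} time.

By Lemma 2.1, the set of unused edges changes by O(n√v) edges. We extract the 2k+1 forests by deleting them from the structure one at a time and then reinserting them, in Õ(nk) amortized time. Clusters and highways take Õ(n√v) time.

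The reserve flows are the dominant cost. They take

σ(n√v)^{1+o(1)} = n^{1+o(1)}v^{5/8}

time. Charged to the k updates of the preceding phase, this is n^{1+o(1)}v^{7/16} per update, which matches Lemma 5.1.

Preprocessing consists of one maximum flow computation in G, the initialization of the forest structure, and the preparation of the first phase. ∎

## 6 Conclusion

We have shown that the exact flow value of a simple undirected graph can be maintained in time polynomially below n^{3/2}, the worst-case size of the flow. We have not reached Õ(n) per update, which would be the dynamic counterpart of the Õ(m+nv) bound of [13], and we have no reason to think that 23/16 is the right exponent.

Two costs look avoidable. We compute a separate reserve flow for every sampled strand, because the proof of Lemma 4.5 needs each set S_i to have a single entrance. We also pay for O(k) climbs per strand in every search, although only one update separates it from the last. Sharing the reserve flows, or amortizing the climbs, would improve the bound.

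Finally, the working flow may exceed the true capacities along highways. This is why we obtain an explicit maximum flow of G only at the end of each phase, and why the algorithm is Monte Carlo. It remains open whether the flow itself can be maintained in O(n^{3/2−ε}) time per update, and whether a deterministic algorithm can achieve such a bound for the value.
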